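# A short proof of max-multiflow = min-multicut for $G+H$ series–parallel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornaz proved that a graph is series–parallel if and only if, for all integer edge weights, the maximum weight of a multicut equals the least amount of demand that an integer multiflow must leave unrouted. Hence max-multiflow = min-multicut whenever the support and demand graphs together form a series–parallel graph. We give a short proof of the full characterization, including its cut-condition versions. The proof is an induction on graphs with weights $\pm1$, in which no weight is updated and no flow is rerouted.

## 1. Introduction

Let $G=(V,E)$ be a support graph with capacities $u\in\mathbb Z_+^E$, and let $H=(V,R)$ be a loopless demand graph. Consider the paths of $G$ that join the two ends of an edge of $H$. The *maximum integer multiflow problem* asks for as many such paths as possible, repetitions allowed, using each edge $e$ at most $u_e$ times. The *minimum multicut problem* asks for an edge set of least capacity that meets all such paths. The first optimum never exceeds the second. They agree when $|R|=1$ [8], but both problems are NP-hard already on trees [9].

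Cornaz [4] showed that the optima agree when $G+H=(V,E\cup R)$ is series–parallel. He deduced this from a min–max characterization of series–parallel graphs, Theorem 3.1 below. That theorem also shows that Chopra's description [3] of their multicut polytope is totally dual integral (TDI). Box-TDI systems for these graphs were later obtained by Cornaz, Grappe and Lacroix [5] and by Barbato et al. [2]. Apollonio et al. [1] treated the case where $G$ is a spanning tree of $G+H$ by means of totally balanced matrices. Lange [10] studied the fractional relaxation on more general signed graphs.

The simplest proof of Theorem 3.1 that we know of is the original one. It reduces a weighted graph by eight rules, which modify the weights and an additive offset. Each rule is shown to preserve each of the two optima exactly, up to the offset. This requires transforming optimal solutions of the larger graph, using the exchange properties of circuits and of bonds.

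We also argue by induction on the series–parallel structure, but we work with unit edges and prove only an inequality. So flows need only be carried from the smaller graph to the larger one, which is the easy direction, and no exchange argument is needed. Once opposite parallel edges have been cancelled, a single test at a vertex with at most two neighbours decides the next step: *if the cut-condition fails at this vertex, delete a demand; if it holds, contract.* The only results we quote are the classical facts on series–parallel graphs in Section 2.1.

Some ingredients have appeared before. Unit edges are used in [4, Section 5] to draw consequences from the theorem, and necessity is obtained in [4] from a weighted $K_4$. The two outcomes of our test correspond to the partial optimality criteria of Lange, Karrenbauer and Andres [12] (see [11, Theorem 1]), who solve the maximum multicut problem on series–parallel graphs in linear time. Those criteria fix edges of an optimal multicut. Here the same conditions serve to build an integer multiflow.

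Section 2 contains the definitions, weak duality and two examples. Section 3 proves the characterization and the max-multiflow/min-multicut equality. Section 4 recovers two further consequences from [4].

## 2. Preliminaries

### 2.1. Basics

Graphs are finite and may have loops and parallel edges. Paths and circuits are regarded as edge sets. A loop is a circuit, and so is a pair of parallel edges. A vertex is not counted among its own neighbours.

For $U\subseteq V$, the *cut* $\delta(U)$ consists of the edges with exactly one end in $U$, and $\delta(v)$ means $\delta(\{v\})$. The *multicut* of a partition $V_1,\dots,V_p$ of $V$ is $\delta(V_1)\cup\dots\cup\delta(V_p)$. In particular, the empty set and all cuts are multicuts. A circuit that leaves a class must return to it, so

$$\text{no circuit meets a multicut in exactly one edge.}\tag{1}$$

A graph is *series–parallel* if it has no $K_4$ minor or, equivalently, contains no subdivision of $K_4$. This agrees with the definition by series and parallel extensions [7]. The class is closed under taking minors and adding parallel edges.

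Dirac [6] proved that every nonempty simple graph of minimum degree at least three contains a subdivision of $K_4$. Applying this to the underlying simple graph without its isolated vertices, we see that

$$\text{a series–parallel graph with a non-loop edge has a vertex with exactly one or two neighbours.}\tag{2}$$

### 2.2. Notation and preliminary results

We use the terminology of [4]. Let $G=(V,E)$ and $w\in\mathbb Z^E$, and write $w(F)=\sum_{e\in F}w_e$. Edges of positive weight are *demands*, and they form the set $R$. Edges of negative weight are *links*. A *flow* is a circuit with exactly one demand. A *multiflow* assigns a nonnegative integer $y_C$ to each flow $C$ so that

$$\sum_{C\ni e}y_C\ge w_e\quad(e\in R),\qquad\qquad \sum_{C\ni f}y_C\le -w_f\quad(f\in E\setminus R).$$

The *cut-condition* states that $w(D)\le0$ for every cut $D$. To *remove $k$ units of demand* is to replace $w$ by $w-l$, where $l\in\mathbb Z_+^E$ vanishes outside $R$, satisfies $l\le w$ on $R$, and has $l(E)=k$. We consider three parameters:

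- $\text{max-multicut}(G,w)$ is the largest weight of a multicut.
- $\text{min-cutcond}(G,w)$ is the least number of units of demand to remove so that the cut-condition holds.
- $\text{min-mflowloss}(G,w)$ is the least number of units of demand to remove so that a multiflow exists.

Edges of weight zero and isolated vertices affect none of them. Every weighted graph satisfies the weak duality inequalities

$$\text{max-multicut}(G,w)\le\text{min-cutcond}(G,w)\le\text{min-mflowloss}(G,w).\tag{3}$$

For the first, suppose that $w'=w-l$ satisfies the cut-condition, and let $D$ be the multicut of $V_1,\dots,V_p$. Then $2w'(D)=\sum_i w'(\delta(V_i))\le0$, so $w(D)\le l(E)$. For the second, a flow whose demand lies in a cut has another edge in that cut, by (1). Thus, when a multiflow exists, the demand in each cut is at most its capacity, which is the cut-condition.

Two classical weightings of $K_4$ show that either inequality can be strict. We check them directly on any subdivision $S$ of $K_4$. Call its branch vertices $1,2,3,4$. Let $P_{ij}$ be the path replacing the edge $ij$, and let $C_i$ be the circuit avoiding $i$. In both examples, the specified demands have weight $1$ and all other edges have weight $-1$.

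Each edge lies in exactly two of the $C_i$, so every multicut $D$ of $S$ satisfies

$$2w(D)=\sum_{i=1}^4w(D\cap C_i).\tag{4}$$

By (1), the $i$th term is nonpositive whenever $C_i$ is a flow.

**Example 1.** Put one demand on each of $P_{12},P_{13},P_{23}$. Then $C_1,C_2,C_3$ are flows, so (4) gives $2w(D)\le3$. On the other hand, the demands of $P_{12}$ and $P_{13}$ form a cut of weight $1$ together with any edge of $P_{14}$. By symmetry, a cut of weight $1$ survives the removal of any one demand. Hence

$$\text{max-multicut}(S,w)\le1<\text{min-cutcond}(S,w).$$

**Example 2.** Put one demand on each of $P_{12},P_{34}$. All four $C_i$ are flows, so the cut-condition holds by (4). A multiflow would require two edge-disjoint circuits. But each circuit visits at least three branch vertices, so any two circuits share a vertex of degree three, and therefore an edge. Hence

$$\text{min-cutcond}(S,w)=0<\text{min-mflowloss}(S,w).$$

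## 3. The characterization of series–parallel graphs

The following statement contains Theorem 3.1 of [4], together with the variant noted in Section 4 of that paper.

**Theorem 3.1** (Cornaz). *For a graph $G=(V,E)$, the following are equivalent:*

(i) $\text{max-multicut}(G,w)=\text{min-mflowloss}(G,w)$ *for all* $w\in\mathbb Z^E$;

(ii) $\text{max-multicut}(G,w)=\text{min-cutcond}(G,w)$ *for all* $w\in\mathbb Z^E$;

(iii) $\text{min-cutcond}(G,w)=\text{min-mflowloss}(G,w)$ *for all* $w\in\mathbb Z^E$;

(iv) *$G$ is series–parallel.*

For a graph $G$ with weights $\pm1$, let $\mu(G)$ be the maximum weight of a multicut. Let $\lambda(G)$ be the number of demands minus the maximum number of edge-disjoint flows. Proposition 3.2 below states that $\lambda\le\mu$ for series–parallel graphs. We first deduce the theorem from it.

**Proof of Theorem 3.1.** If (iv) fails, then $G$ contains a subdivision $S$ of $K_4$. Give weight zero to the edges outside $S$. Example 1 and (3) refute (i) and (ii), and Example 2 refutes (iii).

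Suppose that (iv) holds, and let $w\in\mathbb Z^E$. Form a series–parallel graph $G^*$ by taking $|w_e|$ copies of each edge $e$, with weight $1$ or $-1$ according to the sign of $w_e$. Each partition has the same weight in both graphs. A largest family of edge-disjoint flows of $G^*$ projects to flows of $G$ that respect the capacities and route all but $\lambda(G^*)$ units of demand. Therefore

$$\text{min-mflowloss}(G,w)\le\lambda(G^*)\le\mu(G^*)=\text{max-multicut}(G,w),$$

and equality holds throughout (3). $\square$

**Proposition 3.2.** *If $G$ is a series–parallel graph with weights $\pm1$, then $\lambda(G)\le\mu(G)$.*

**Proof.** We use induction on the number of edges. If all edges are loops, then $\lambda(G)=0=\mu(G)$.

Suppose that a demand is parallel to a link, and let $G'$ arise by deleting both. The two edges form a flow, and together they contribute zero to every multicut. Hence $\lambda(G)\le\lambda(G')\le\mu(G')=\mu(G)$.

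We may thus assume that parallel edges have equal weights. By (2), there is a vertex $v$ with one or two neighbours. Split $\delta(v)$ according to the other end of each edge into two sets $A$ and $B$, one of which may be empty. Name them so that $w(A)\ge w(B)$.

*Case 1: $w(A)+w(B)>0$.* Then $w(A)>0$, so $A$ contains a demand $e$. We claim that every multicut $D$ satisfies $w(D\setminus\{e\})\le\mu(G)-1$. This is clear if $e\in D$. If $e\notin D$, then $D$ misses $A$, and it contains all or none of $B$. Putting $v$ in a class of its own then increases the weight by $w(A)$ or by $w(A)+w(B)$, hence by at least $1$. This proves the claim. The sets $D\setminus\{e\}$ are the multicuts of $G-e$, so

$$\lambda(G)\le\lambda(G-e)+1\le\mu(G-e)+1\le\mu(G).$$

*Case 2: $w(A)+w(B)\le0$.* Then $w(B)\le w(A)\le-w(B)$, that is, $|A|\le-w(B)$. So $B$ is a nonempty set of at least $|A|$ links, all joining $v$ to one neighbour $b$. Let $G'$ be the minor obtained by deleting $B$ and identifying $v$ with $b$. It has the same demands as $G$, and its multicuts are multicuts of $G$.

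Take a largest family of edge-disjoint flows of $G'$. In $G$, each of them is either a flow or a path from $v$ to $b$ that starts with an edge of $A$. There are at most $|A|\le|B|$ such paths, so each can be closed into a flow by its own link of $B$. Hence

$$\lambda(G)\le\lambda(G')\le\mu(G')\le\mu(G).\qquad\square$$

This completes the proof of the theorem. As in [4], the equality in the title follows by making the demands large.

**Corollary 3.3** ([4]). *Let $G=(V,E)$ be a support graph and $H=(V,R)$ a loopless demand graph such that $G+H$ is series–parallel. For every $u\in\mathbb Z_+^E$, the maximum integer multiflow equals the minimum capacity of a multicut separating the pairs in $R$.*

**Proof.** Put $M=u(E)+1$. Give weight $M$ to each edge of $R$ and weight $-u_e$ to each $e\in E$. Let $D$ be a maximum weight multicut of $G+H$. The partition into singletons has weight greater than $M(|R|-1)$, so $R\subseteq D$. Thus $D\setminus R$ separates all the pairs in $G$. By Theorem 3.1, we can route $M|R|-w(D)=u(D\setminus R)$ units of demand integrally. This multiflow and the multicut $D\setminus R$ have the same value, so both are optimal. $\square$

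## 4. TDI, covering and packing

A linear system is TDI if the dual program has an integer optimal solution for every integer objective whose optimum is finite.

**Corollary 4.1** ([4]). *If $G$ is series–parallel, then the following system is TDI:*

$$0\le x_e\le1\quad(e\in E),\qquad\qquad x_e-x(C\setminus\{e\})\le0\quad(C\text{ a circuit},\ e\in C).$$

**Proof.** Let $w\in\mathbb Z^E$, and let $D$ be a maximum weight multicut. Its incidence vector is feasible by (1). Theorem 3.1 gives a removal vector $l$ with $l(E)=w(D)$ and a multiflow $y$ in $(G,w-l)$. Give multiplier $l_e$ to $x_e\le1$, and multiplier $y_C$ to the inequality of the flow $C$ and its demand. The resulting sum is an inequality $c^{T}x\le w(D)$ with $c\ge w$. So these multipliers form an integer optimal dual solution. $\square$

**Corollary 4.2** ([4]). *In a series–parallel graph with weights $\pm1$, the maximum number of edge-disjoint flows equals the minimum number of edges meeting all flows.*

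**Proof.** Let $D$ be a maximum weight multicut. By (1), the symmetric difference $R\triangle D$ meets every flow. Its size is $|R|-\mu(G)$, and Proposition 3.2 provides at least that many edge-disjoint flows. $\square$
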